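# Calibration-Test Budgets for Rare-Event Forecasts Follow the Gaussian Isoperimetric Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration tests limit how far a predictive controller can misjudge its selected plan when context frequencies shift. Existing test-design bounds use an $L_2$ relaxation or an interior margin, and both deteriorate for rare events. We determine the worst-case value of a test budget, including its leading constant, for every forecast in every compact convex domain. Over ellipsoidal families of density ratios of arbitrary dimension, the best $m$ tests leave worst-case evaluation bias $(1+o(1))\mathcal J/\sqrt m$. For a binary outcome with forecast $V$ and utility sensitivity $g$, the constant is $\mathcal J=\mathbb E[|g|I(V)]$, where $I$ is the Gaussian isoperimetric profile.

For an event of forecast probability $p$ and small $\varepsilon$, bias $\varepsilon p$ therefore requires order $\varepsilon^{-2}\log(1/p)$ tests. The spectral rule requires order $\varepsilon^{-2}/p$, as does every representation that is affine in the shift. The upper bound combines one quantile test with random product tests through Gordon's inequality. The matching lower bound holds against arbitrary tests and follows from a maximum principle on the set of calibrated conditional means. It also gives an approximate ham-sandwich theorem for unequal fractions, with an error that does not grow with the number of measures.

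## 1 Introduction

A predictive controller selects a plan from a forecast and reports the utility it expects from that plan. Calibration tests constrain the error in this report. Preciado (2026) studies how such evidence can be reused when context frequencies vary within a declared ellipsoid. Exact reuse can cost one test per shift feature. For smaller budgets, that paper chooses tests by a spectral rule and audits the remaining bias over all conditional means in the forecast domain. It compares this *probability-feasible* bias with an $L_1$ distance, but the comparison degenerates as the forecast approaches the boundary of its domain.

Forecasts of faults and collisions lie near that boundary, and their natural error tolerance is a fraction of the forecast probability. We ask how the required number of tests depends on the forecast being tested.

### 1.1 A rare-event example

Suppose a failure has forecast probability $p$ at every context and changes the selected plan's utility by at most one. The base rate and the unshifted plan value are calibrated. We want evaluation bias at most $\varepsilon p$ under every declared shift.

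A calibrated residual can have $L_2$ norm $\sqrt{p(1-p)}$, which is far larger than $p$. With $b$ added tests, the spectral rule guarantees bias $\sqrt{p(1-p)/(b+1)}$. At $p=10^{-4}$ and $\varepsilon=0.2$, it needs 249,974 tests in the worst case.

We show that 393 tests suffice, whatever the number of contexts or shift features. The Bernoulli standard deviation is replaced by

$$
I(p)=\Phi'(\Phi^{-1}(p)),\qquad I(p)\sim p\sqrt{2\log(1/p)}\quad(p\downarrow0),
$$

where $\Phi$ is the standard normal distribution function. As the budget grows, no choice of tests achieves a smaller leading constant.

### 1.2 Contributions and scope

Theorem 3.3 gives the sharp budget law for an arbitrary forecast domain, with no interior assumption. Its upper bound applies a classical random-section inequality after one additional test has been chosen to exploit the forecast.

The main technical contribution is the lower bound. Near the boundary, the feasible residuals form a very asymmetric set, and lower bounds for its symmetrization can overstate the bias. Theorem 5.3 works directly with the asymmetric set. It bounds the bias of every test class, on every instance, by an integral of trimmed eigenvalues. For isotropic features this bound has the optimal constant.

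Section 6 derives the exponential separation from spectral design. All results concern a frozen forecaster and controller and an unchanged conditional outcome law.

**Notation.** Norms on finite-dimensional spaces are Euclidean, logarithms are natural, and all maps are measurable.

| Symbol | Meaning |
|---|---|
| $V,\ q,\ g$ | Forecast, candidate conditional mean, and selected-plan sensitivity |
| $\varphi,\ s$ | Shift features and their number |
| $\Psi,\ \mathcal Q_\Psi,\ W(\Psi)$ | Tests, calibrated means, and worst feasible bias |
| $x(q)$ | Vector of bias slopes across the shift family |
| $J,\ \mathcal J$ | Gaussian spread of one forecast, and its average |
| $G;\ \alpha_n$ | Standard normal variable; mean norm of a standard Gaussian vector in $\mathbb R^n$ |

## 2 Related Work

**Calibration under changing context laws.** Multicalibration and decision calibration test residuals against specified functions (Hébert-Johnson et al., 2018; Zhao et al., 2021). Density-ratio tests transfer such guarantees to other populations (Kim et al., 2022; Ye and Li, 2026). Kiyani et al. (2026) study decisions over the resulting ambiguity sets.

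Our interface and bias criterion come from Preciado (2026, Section 10). That paper proves that spectral tests minimize uncovered $L_2$ exposure, gives a linear-program dual for feasible bias, and shows by example that the two criteria can select different tests. It does not determine the optimal feasible-bias budget.

**Random sections and widths.** Our upper bound uses the inequality of Gordon (1988). Carl and Pajor (1988) prove related bounds of order $\sqrt{\log(eN/m)/m}$ for convex hulls of $N$ points. Lower bounds for symmetric sets are classical (Garnaev and Gluskin, 1984; Pinkus, 1985), and Astashkin and Malykhin (2026) study widths of independent functions in symmetric spaces. For $V\equiv1/2$, the sharp lower constant follows from the usual Borsuk–Ulam argument. Example 5.1 shows why symmetrization does not settle the general case.

**Martingale variation and constrained rounding.** The function $I$ governs Gaussian isoperimetry (Bobkov, 1997) and the maximal variation of bounded martingales (Mertens and Zamir, 1977). De Meyer (2010) extends the latter result through maximal covariance with a Gaussian. Our functional $J$ and splitting lemma are forms of that idea.

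The lower-bound proof is also inspired by the subspace walks of Lovett and Meka (2015) and the Krivine diffusions of Eldan and Naor (2019). We use a deterministic maximum principle that preserves all calibration equations exactly and retains the sharp Gaussian constant.

**Partitions of measures.** The ham-sandwich theorem bisects several measures with one half-space (Stone and Tukey, 1942). Other fractions are possible under separation assumptions (Bárány et al., 2008). Corollary 5.5 needs no separation, but allows a small modification of the half-space.

**Organization.** Section 3 states the budget law. Sections 4 and 5 prove its two sides. Section 6 specializes to rare events, and Section 7 discusses the limits of the results.

## 3 Test Budgets and the Gaussian Spread of a Forecast

### 3.1 Operating families and feasible bias

A context $z$ has law $\mu$ on a standard Borel space. The forecast $V(z)$ lies in a compact convex set $\mathcal P\subset\mathbb R^d$. Replacing it by a conditional mean $q(z)\in\mathcal P$ changes the expected utility of the selected plan by $g(z)^\top(q(z)-V(z))$, where $g$ is bounded.

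Tests $\Psi=\{\psi_1,\ldots,\psi_m\}$ are $\mathbb R^d$-valued functions of the context. They define

$$
\mathcal Q_\Psi=\{q:\ q(z)\in\mathcal P,\ \ \mathbb E_\mu[\psi_i^\top(q-V)]=0\ \text{ for all }i\}.
$$

The tests we construct are bounded. Our lower bounds allow integrable tests.

After a linear change of coordinates, the ellipsoidal families of Preciado (2026) have density ratios

$$
w_t=1+t^\top\varphi,\qquad t\in\mathbb R^s,\quad\|t\|\le1,\qquad \mathbb E_\mu\varphi=0,\quad\|\varphi(z)\|\le1. \tag{1}
$$

The last condition says exactly that every $w_t$ is nonnegative. The evaluation bias under $w_t$ is

$$
B_t(q)=\mathbb E_\mu[w_tg^\top(q-V)]=B_0(q)+t^\top x(q),\qquad x(q)=\mathbb E_\mu[\varphi\,g^\top(q-V)].
$$

The worst feasible bias is therefore

$$
W(\Psi)=\sup_{q\in\mathcal Q_\Psi}\ \sup_{\|t\|\le1}|B_t(q)|=\sup_{q\in\mathcal Q_\Psi}\bigl(|B_0(q)|+\|x(q)\|\bigr). \tag{2}
$$

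Fix the joint law of $(V,g)$ and define the *budget curve*

$$
W_m^\star=\sup_{\mu,\varphi}\ \inf_{|\Psi|\le m}W(\Psi).
$$

The supremum ranges over context spaces on which $(V,g)$ has this law, and over features satisfying (1) in any finite dimension. Tests are chosen with full knowledge of the family. The count $m$ includes all tests.

### 3.2 The Gaussian spread

For $v\in\mathcal P$ and $c\in\mathbb R^d$, define the *Gaussian spread*

$$
J(v,c)=\max\bigl\{\mathbb E[G\,c^\top Q(G)]:\ Q:\mathbb R\to\mathcal P,\ \ \mathbb EQ(G)=v\bigr\}. \tag{3}
$$

It is the largest covariance between utility and a standard normal variable that is consistent with the forecast. We also write

$$
J_{\max}(c)=\frac{\max_{q\in\mathcal P}c^\top q-\min_{q\in\mathcal P}c^\top q}{\sqrt{2\pi}},\qquad
L(v,c,\omega)=\mathbb E\max_{q\in\mathcal P}(Gc-\omega)^\top(q-v).
$$

**Lemma 3.1 (Duality and selection).** *The maximum in (3) is attained, $0\le J(v,c)\le J_{\max}(c)$, and*

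$$
J(v,c)=\inf_{\omega\in\mathbb R^d}L(v,c,\omega). \tag{4}
$$

*The function $J$ is concave and upper semicontinuous in $v$. It is positively homogeneous and $\operatorname{diam}(\mathcal P)$-Lipschitz in $c$. For every bounded field $c(z)$, the infimum of $\mathbb E_\mu L(V,c,\omega)$ over bounded fields $\omega(z)$ equals $\mathbb E_\mu J(V,c)$.*

*Proof.* The $\mathcal P$-valued maps form a weak-* compact convex subset of $L_\infty$, and the constant map $v$ is feasible. This gives attainment and $J\ge0$. Maximizing separately on $G>0$ and $G<0$ gives $J\le J_{\max}$.

Apply the minimax theorem to $\mathbb E[(Gc-\omega)^\top(Q(G)-v)]$ and maximize pointwise in $Q$. This proves (4). Since $L$ is affine in $v$, concavity and upper semicontinuity follow. The assertions about $c$ follow from (3) after replacing $Q$ by $Q-v$ in the objective.

Finally, $L$ is continuous. Enumerate the rational vectors $\omega$ and, at each context, choose the best of the first $n$. The resulting fields are bounded, and their losses decrease to $J(V,c)$. Dominated convergence completes the proof. ∎

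**Example 3.2 (Binary and mode forecasts).** Let $\mathcal P=[0,1]$. Then $L$ is the expected quantile loss of Koenker and Bassett (1978):

$$
L(v,c,\omega)=\mathbb E\bigl[(1-v)(cG-\omega)_++v(\omega-cG)_+\bigr].
$$

For $0<v<1$, put $\tau=\Phi^{-1}(1-v)$. The map $Q=\mathbf 1\{G>\tau\}$ has covariance $I(v)$ with $G$, and $L(v,1,\tau)=I(v)$. By (4) and symmetry,

$$
J(v,c)=|c|I(v),
$$

with optimal multiplier $\omega=|c|\tau$. The formula for $J$ extends to the endpoints with $I(0)=I(1)=0$.

For a probability simplex, order the modes so that $c_1\le\cdots\le c_d$. Then

$$
J(v,c)=\sum_{i=1}^{d-1}(c_{i+1}-c_i)\,I(v_1+\cdots+v_i).
$$

Indeed, the binary bound applies to each tail sum $Q_{i+1}+\cdots+Q_d$. Assigning the modes to consecutive intervals of $G$ attains all these bounds at once.

### 3.3 The budget law

Put $\mathcal J=\mathbb E_\mu J(V,g)$ and $\mathcal J_{\max}=\mathbb E_\mu J_{\max}(g)$. When $\mathcal J>0$, put $\ell=1+\log(\mathcal J_{\max}/\mathcal J)$.

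**Theorem 3.3 (Sharp test budget).** *If $\mathcal J>0$, then for every $m\ge3$,*

$$
\frac{\mathcal J^2}{m}\left(1-6\Bigl(\frac{\ell}{m}\Bigr)^{1/3}\right)\ \le\ (W_m^\star)^2\ \le\ \frac{\mathcal J^2}{m-5/2}. \tag{5}
$$

*If $\mathcal J=0$, then $W_m^\star=0$ for $m\ge3$. In all cases, $\sqrt m\,W_m^\star\to\mathcal J$.*

The relative error depends on the forecast only through the logarithm $\ell$. Thus (5) remains asymptotically sharp when the forecast approaches the boundary as $m$ grows, provided $\ell/m\to0$.

## 4 A Quantile Test and Random Product Tests

For a compact set $T\subset\mathbb R^s$, let $\operatorname{gw}(T)=\mathbb E\max_{x\in T}\Gamma^\top x$, where $\Gamma$ is standard Gaussian. Gordon's inequality (Gordon, 1988) states that if $T$ is a nonempty compact subset of the sphere of radius $r$, and $A$ is an $n\times s$ standard Gaussian matrix, then

$$
\mathbb E\min_{x\in T}\|Ax\|\ge r\alpha_n-\operatorname{gw}(T). \tag{6}
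$$

We also use the standard estimate $\alpha_n>\sqrt{n-1/2}$.

Our tests are $g$, a bounded field $\omega$, and the products $(a_i^\top\varphi)g$, where $a_1,\ldots,a_n$ are the rows of $A$. The product tests have moment vector $Ax(q)$. In view of Example 3.2, we call $\omega$ the *quantile test*.

**Theorem 4.1 (Upper bound with moment tolerances).** *Fix a bounded field $\omega$, tolerances $\delta_0,\delta_1,\delta_2\ge0$, and $0<u<\alpha_n$. Put $L_\omega=\mathbb E_\mu L(V,\|\varphi\|g,\omega)$. With probability at least $1-e^{-u^2/2}$ over $A$, every $\mathcal P$-valued $q$ with*

$$
|B_0(q)|\le\delta_0,\qquad|\mathbb E_\mu[\omega^\top(q-V)]|\le\delta_1,\qquad\|Ax(q)\|\le\sqrt n\,\delta_2
$$

*satisfies*

$$
\sup_{\|t\|\le1}|B_t(q)|\le\delta_0+\frac{L_\omega+\delta_1+\sqrt n\,\delta_2}{\alpha_n-u}. \tag{7}
$$

*Consequently,*

$$
\inf_{|\Psi|\le n+2}W(\Psi)\le\frac{\mathbb E_\mu[\|\varphi\|J(V,g)]}{\alpha_n}. \tag{8}
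$$

*Proof.* Let $Z$ consist of the vectors $x(q)$ for which $q$ meets the $\omega$-tolerance. This set is compact and convex and contains zero. For every such $q$,

$$
\Gamma^\top x(q)\le\delta_1+\mathbb E_\mu\max_{q'\in\mathcal P}\bigl((\Gamma^\top\varphi)g-\omega\bigr)^\top(q'-V).
$$

At each context, $\Gamma^\top\varphi$ has the law of $\|\varphi\|G$. Hence $\operatorname{gw}(Z)\le\delta_1+L_\omega$.

Let $r_0$ be the fraction in (7). Fix $r>r_0$ and put $T=\{x\in Z:\|x\|=r\}$. If $T$ is empty, every point of $Z$ has norm less than $r$.

Otherwise, $A\mapsto\min_{x\in T}\|Ax\|$ is $r$-Lipschitz in the Frobenius norm. By (6) and Gaussian concentration, with probability at least $1-e^{-u^2/2}$,

$$
\min_{x\in T}\|Ax\|\ge r(\alpha_n-u)-L_\omega-\delta_1>\sqrt n\,\delta_2.
$$

On this event, no $x\in Z$ has both $\|x\|\ge r$ and $\|Ax\|\le\sqrt n\,\delta_2$, since contracting it to $T$ would contradict the display. Letting $r\downarrow r_0$ proves (7).

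With zero tolerances, the event has positive probability for every $u\in(0,\alpha_n)$. Let $u\downarrow0$ and optimize $\omega$ using Lemma 3.1 to obtain (8). ∎

For fixed $u$ and large $n$, a common tolerance $\delta_2$ on the product tests contributes approximately $\delta_2$ to the bias. The construction therefore does not rely on unusually precise calibration of those moments.

## 5 A Lower Bound for Arbitrary Tests

Width estimates for symmetric sets produce two conditional means with equal test moments. We need a mean whose moments equal those of the given forecast. The distinction can change the order of the answer.

**Example 5.1 (Symmetrization can overstate the bias).** Take $N$ equiprobable contexts, $\mathcal P=[0,1]$, $g=1$, $V=p\le1/N$, and $\varphi(j)=e_j-N^{-1}\mathbf 1$. When the base rate is calibrated, $x(q)=(q-p\mathbf 1)/N$ ranges over a simplex.

The difference body of this simplex is the zero-sum section of the $\ell_1$ ball of radius $2p$. For $m\le N/4$, its sections of codimension $m$ have radius at least a constant times $p\min\{1,\sqrt{\log(N/m)/m}\}$ (Garnaev and Gluskin, 1984).

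Suppose instead that $m$ divides $N$ and we test the indicators of $m$ equal blocks. Each block of $q$ then sums to $pN/m$, so $\|x(q)\|\le\|q\|/N\le p/\sqrt m$. The logarithm is absent from the actual bias.

### 5.1 Splitting a conditional mean

The next lemma supplies a feasible direction at every point of $\mathcal P$, including boundary points. In the binary case it reduces to the identity $I\,I''=-1$.

**Lemma 5.2 (Splitting).** *For every $v\in\mathcal P$ and $c\in\mathbb R^d$, there is $D\in\mathbb R^d$ with $c^\top D=J(v,c)$ such that $v\pm\eta D\in\mathcal P$ for small $|\eta|$ and*

$$
\frac{J(v+\eta D,c)+J(v-\eta D,c)}2\ge\Bigl(1-\frac{\eta^2}2\Bigr)J(v,c)-O(|\eta|^3). \tag{9}
$$

*The implied constant may depend on $\mathcal P$, $v$ and $c$.*

*Proof.* Let $Q$ attain (3), and put $D=\mathbb E[G(Q(G)-v)]$. Then $c^\top D=J(v,c)$.

Let $F$ be the face of $\mathcal P$ that contains $v$ in its relative interior. The mean of a bounded random vector lies in the relative interior of the convex hull of its support. A convex subset of $\mathcal P$ whose relative interior meets $F$ is contained in $F$ (Rockafellar, 1970, Theorem 18.1). Thus $Q(G)\in F$ almost surely. It follows that $D$ is parallel to $F$ and that $v\pm\eta D\in F$ for small $|\eta|$.

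Let $f_\eta$ be the density of $N(\eta,1-\eta^2)$. Its second derivative in $\eta$ vanishes at zero, because the mean and variance contributions cancel. Taylor's formula gives

$$
f_\eta(y)=(1+\eta y)\Phi'(y)+r_\eta(y),\qquad\int(1+|y|)|r_\eta(y)|\,dy=O(|\eta|^3).
$$

Hence the map $Q_\eta(G)=Q(\eta+\sqrt{1-\eta^2}\,G)$ has mean $v_\eta=v+\eta D+O(|\eta|^3)$, and this mean lies in $F$. Using $Q_\eta$ in (3) yields

$$
\begin{aligned}
J(v_\eta,c)&\ge\frac1{\sqrt{1-\eta^2}}\int(y-\eta)\,c^\top Q(y)f_\eta(y)\,dy\\
&=\sqrt{1-\eta^2}\,J(v,c)+\frac{\eta}{\sqrt{1-\eta^2}}\,\mathbb E[(G^2-1)c^\top Q(G)]+O(|\eta|^3).
\end{aligned}
$$

Here we used $(y-\eta)(1+\eta y)=(1-\eta^2)y+\eta(y^2-1)$.

The finite concave function $J(\cdot,c)$ is Lipschitz near $v$ within $F$. We may therefore replace $v_\eta$ by $v+\eta D$ at cost $O(|\eta|^3)$. Averaging over $\pm\eta$ cancels the middle term and proves (9). ∎

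### 5.2 A trimmed spectral bound

Write $\lambda_j(K)$ for the $j$th largest eigenvalue of a symmetric matrix $K$. For $m<s$ and $0\le y\le\mathcal J_{\max}$, define

$$
\Lambda_m(y)=\inf\bigl\{\lambda_{m+1}\bigl(\mathbb E_\mu[h\varphi\varphi^\top]\bigr):\ 0\le h\le J_{\max}(g),\ \ \mathbb E_\mu h\ge y\bigr\}. \tag{10}
$$

This is the smallest possible $(m+1)$th eigenvalue after the contexts have been trimmed to total weight $y$. The function $\Lambda_m$ is bounded, nonnegative and nondecreasing. It does not depend on the choice of tests.

**Theorem 5.3 (Instance-wise lower bound).** *Let $\varphi\in L_2(\mu;\mathbb R^s)$, not necessarily satisfying (1). For any $m<s$ integrable tests, there is $q\in\mathcal Q_\Psi$ with*

$$
\|x(q)\|^2\ge2\int_0^{\mathcal J}\Lambda_m(y)\,dy. \tag{11}
$$

*Proof.* We treat finitely many contexts here. Appendix A passes to general laws.

Fix $0<\theta<1$. Put $y(q)=\mathbb E_\mu J(q,g)$ and

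$$
\Xi(q)=\|x(q)\|^2+2\theta\int_0^{y(q)}\Lambda_m(y)\,dy.
$$

This function is upper semicontinuous on the nonempty compact set $\mathcal Q_\Psi$. Let $q$ maximize it, and write $\Lambda=\Lambda_m(y(q))$. We claim that $\Lambda=0$.

At each context, let $D(z)$ be the direction given by Lemma 5.2 for $(q(z),g(z))$. Put

$$
K=\mathbb E_\mu[J(q,g)\,\varphi\varphi^\top].
$$

The weight $h=J(q,g)$ is admissible in (10), so $\lambda_{m+1}(K)\ge\Lambda$. The $m$ linear equations

$$
\mathbb E_\mu[(t^\top\varphi)\,\psi_i^\top D]=0,\qquad i=1,\ldots,m,
$$

have a unit solution $t$ in the span of the first $m+1$ eigenvectors of $K$. Thus $\kappa:=t^\top Kt\ge\Lambda$.

For small $\eta>0$, both means

$$
q_\pm=q\pm\eta\,(t^\top\varphi)D
$$

belong to $\mathcal Q_\Psi$. Since $g^\top D=J(q,g)$, we have $x(q_\pm)=x(q)\pm\eta Kt$. Therefore

$$
\frac{\|x(q_+)\|^2+\|x(q_-)\|^2}2=\|x(q)\|^2+\eta^2\|Kt\|^2\ge\|x(q)\|^2+\eta^2\kappa^2. \tag{12}
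$$

Applying (9) at each context with step $\eta\,t^\top\varphi(z)$ gives

$$
\frac{y(q_+)+y(q_-)}2\ge y(q)-\frac{\eta^2\kappa}2-O(\eta^3). \tag{13}
$$

Monotonicity of $\Lambda_m$ implies $\int_{y(q)}^{y'}\Lambda_m\ge\Lambda\,(y'-y(q))$ for $y'$ on either side of $y(q)$. Combining this with (12) and (13), we obtain

$$
\frac{\Xi(q_+)+\Xi(q_-)}2\ge\Xi(q)+\eta^2\kappa(\kappa-\theta\Lambda)-O(\eta^3).
$$

If $\Lambda>0$, the right side exceeds $\Xi(q)$ for small $\eta$, contradicting maximality. This proves the claim.

By monotonicity, the integral in $\Xi(q)$ vanishes. Since $V\in\mathcal Q_\Psi$,

$$
\|x(q)\|^2=\Xi(q)\ge\Xi(V)=2\theta\int_0^{\mathcal J}\Lambda_m(y)\,dy.
$$

Let $\theta\uparrow1$ and use compactness. ∎

### 5.3 Isotropic features

Let $X$ be standard Gaussian in $\mathbb R^s$ or uniform on the sphere of radius $\sqrt s$. For an orthogonal projection $\Pi$ of rank $k<s$, both laws satisfy

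$$
\Pr\{\|\Pi X\|^2\le(1-r)k\}\le e^{-kr^2/4},\qquad r>0. \tag{14}
$$

See Laurent and Massart (2000, Lemma 1) and Dasgupta and Gupta (2003, Lemma 2.2), respectively.

**Proposition 5.4 (Bias left by untested dimensions).** *Suppose $\mathcal J>0$ and the context includes such a vector $X$, independent of $(V,g)$. Let $1\le m<s$ and $k=s-m$. For any $m$ integrable tests, there is $q\in\mathcal Q_\Psi$ with*

$$
\bigl\|\mathbb E_\mu[X\,g^\top(q-V)]\bigr\|^2\ge\mathcal J^2\bigl(1-4\sqrt{\ell/k}\bigr). \tag{15}
$$

*Proof.* We estimate (10) with $\varphi=X$. Scaling $h$ down cannot increase an eigenvalue, so assume $\mathbb Eh=y>0$. Let $\Pi$ project onto eigenvectors for the $k$ smallest eigenvalues of $\mathbb E[hXX^\top]$, and put $R=(1-\|\Pi X\|^2/k)_+$. Then

$$
\lambda_{m+1}(\mathbb E[hXX^\top])\ge k^{-1}\mathbb E[h\|\Pi X\|^2]\ge y-\mathbb E[hR].
$$

Independence, (14), and $h\le J_{\max}(g)$ give

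$$
\mathbb E[hR]\le\int_0^\infty\min\{y,\mathcal J_{\max}e^{-kr^2/4}\}\,dr
\le\frac y{\sqrt k}\Bigl(2\sqrt{\log(\mathcal J_{\max}/y)}+\sqrt\pi\Bigr).
$$

For the second inequality, split the integral at the point $r_1$ where the two terms agree, and use $(r_1+r)^2\ge r_1^2+r^2$.

Under the probability density $2y/\mathcal J^2$ on $[0,\mathcal J]$, the mean of $\log(\mathcal J_{\max}/y)$ is $\ell-1/2$. Jensen's inequality therefore gives

$$
2\int_0^{\mathcal J}\Lambda_m(y)\,dy\ge\mathcal J^2\Bigl(1-\frac{2\sqrt\ell+\sqrt\pi}{\sqrt k}\Bigr).
$$

Since $\ell\ge1$, Theorem 5.3 proves (15). ∎

*Proof of Theorem 3.3.* The upper bound is (8) with $n=m-2$ and $\|\varphi\|\le1$. It also covers $\mathcal J=0$.

For the lower bound, put $\rho=(\ell/m)^{1/3}$. We may assume $\rho<1/6$. Take $k=\lceil m\rho\rceil$ and $s=m+k$. Since $m\rho\ge1$, we have $k\le2m\rho$ and $\sqrt{\ell/k}\le\rho$.

Adjoin to the context an independent uniform unit vector $\varphi\in\mathbb R^s$. It satisfies (1). Proposition 5.4 with $X=\sqrt s\,\varphi$ shows that every class of $m$ tests has

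$$
W(\Psi)^2\ge\frac{\mathcal J^2(1-4\rho)}{m(1+2\rho)}\ge\frac{\mathcal J^2}m(1-6\rho).\qquad∎
$$

### 5.4 Unbalanced ham-sandwich cuts

For $p<1/2$, a half-space cannot in general cut the fraction $p$ from even two measures. Two centered isotropic Gaussians with different variances give a counterexample in every dimension. The sharp constant in (15) implies that a small modification of a half-space always suffices when enough dimensions are left over.

**Corollary 5.5 (Exact fractions from an approximate half-space).** *Let $\nu_1,\ldots,\nu_b$ be finite signed measures with densities on $\mathbb R^s$, and suppose $k=s-b-1\ge1$. Let $\gamma$ be standard Gaussian measure and $0<p\le1/2$. There are a Borel set $S$ and a half-space $H$ with $\gamma(S)=\gamma(H)=p$ such that*

$$
\nu_i(S)=p\,\nu_i(\mathbb R^s)\quad\text{for all }i,\qquad
\gamma(S\triangle H)\le6I(p)\Bigl(\frac{\log(e/p)}k\Bigr)^{1/4}.
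$$

*Proof.* Apply Proposition 5.4 with $\mu=\gamma$, $\mathcal P=[0,1]$, $V=p$, $g=1$, and tests $1,d\nu_1/d\gamma,\ldots,d\nu_b/d\gamma$. Concavity gives $I(p)\ge2pI(1/2)$, so $\ell\le\log(e/p)$.

By Lyapunov's convexity theorem, the resulting $q$ can be replaced by an indicator $\mathbf 1_S$ with the same integrals against the tests and the coordinates. Thus $S$ has the required fractions, and some unit vector $t$ satisfies

$$
\mathbb E[\mathbf 1_S\,t^\top X]\ge I(p)\bigl(1-4\sqrt{\ell/k}\bigr).
$$

Put $\tau=\Phi^{-1}(1-p)$, $H=\{t^\top X>\tau\}$, and $a=\gamma(H\setminus S)$. On $[\tau,\infty)$, the density of $t^\top X$ is at most $I(p)$. Therefore

$$
4I(p)\sqrt{\ell/k}\ \ge\ \mathbb E[(\mathbf 1_H-\mathbf 1_S)(t^\top X-\tau)]\ \ge\ \int_0^\infty(a-rI(p))_+\,dr=\frac{a^2}{2I(p)}.
$$

Since $\gamma(S\triangle H)=2a$ and $2\sqrt8<6$, the result follows. ∎

## 6 Specialization to Rare Events

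Throughout this section, $\mathcal P=[0,1]$, $V\equiv p\in(0,1/2]$, and $|g|\le1$. The tests $1$ and $g$ are already calibrated, and $b$ counts additional tests.

### 6.1 Optimal and spectral budgets

Let $b_{\rm opt}(p,\varepsilon)$ be the least budget that can achieve $W\le\varepsilon p$ on every such instance. Let $b_{\rm spec}(p,\varepsilon)$ be the corresponding budget for the rule of Preciado (2026, Theorem 10.2). That rule projects the products $g\varphi_i$ off the existing test span in $L_2(\mu)$ and adds their leading singular functions.

**Theorem 6.1 (Logarithmic and inverse-probability budgets).** *There is an absolute constant $C$ such that, for all $0<p\le1/2$ and $0<\varepsilon<1$,*

$$
(1-C\varepsilon^{2/3})\Bigl(\frac{I(p)}{\varepsilon p}\Bigr)^2\le b_{\rm opt}(p,\varepsilon)\le\left\lceil\Bigl(\frac{I(p)}{\varepsilon p}\Bigr)^2+\frac12\right\rceil, \tag{16}
$$

*whereas*

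$$
b_{\rm spec}(p,\varepsilon)=\left\lceil\frac{1-p}{p\,\varepsilon^2}\right\rceil-1. \tag{17}
$$

*Proof.* For the upper bound in (16), use the constant field $\omega=\Phi^{-1}(1-p)$, which is already calibrated. The function $c\mapsto L(p,c,\omega)$ is convex and even, so $L_\omega\le L(p,1,\omega)=I(p)$. Theorem 4.1 with sufficiently small $u$ supplies $b$ tests with $W\le I(p)/\sqrt{b-1/2}$.

For the lower bound, take $g=1$ and put $n_0=(I(p)/(\varepsilon p))^2$. The function $(I(p)/p)^2$ is continuous, is at least $2/\pi$, and is asymptotic to $2\log(1/p)$ at zero. Hence $\ell\le\log(e/p)\le C_0\varepsilon^2n_0$ for an absolute constant $C_0$.

If $b$ additional tests always suffice, apply (5) with $m=\max\{b+1,\lceil n_0/2\rceil,3\}$. This gives

$$
m\ge n_0\bigl(1-6(2C_0\varepsilon^2)^{1/3}\bigr).
$$

For $\varepsilon$ below an absolute constant, the inequality forces $m=b+1$. Since $n_0\ge2/(\pi\varepsilon^2)$, enlarging $C$ absorbs the additive one and covers the remaining values of $\varepsilon$.

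For (17), the Gram matrix of the projected products has trace at most one. After $b$ spectral tests, every uncovered product $g\,t^\top\varphi$ therefore has $L_2$ norm at most $1/\sqrt{b+1}$. Base-rate calibration gives $\mathbb E(q-p)^2\le p(1-p)$. By Cauchy–Schwarz,

$$
W\le\sqrt{p(1-p)/(b+1)}.
$$

Conversely, let the context consist of a Bernoulli variable $Y_0$ of mean $p$ and independent uniform signs $\sigma_1,\ldots,\sigma_b$. Take $g=1$ and

$$
\varphi_0=a(Y_0-p),\qquad\varphi_i=\sigma_i\sqrt{(1-\varphi_0^2)/b}\quad(1\le i\le b),
$$

where $0<a\le1/(1-p)$ and $a^2p(1-p)<1/(b+1)$.

These features satisfy (1) and are orthogonal. The variance of $\varphi_0$ is strictly the smallest, so the spectral rule adds $\varphi_1,\ldots,\varphi_b$. The mean $q=Y_0$ passes every test and has bias $ap(1-p)$. The supremum of this value over admissible $a$ is

$$
\min\bigl\{p,\sqrt{p(1-p)/(b+1)}\bigr\}.
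$$

It exceeds $\varepsilon p$ whenever $b+1<(1-p)/(p\varepsilon^2)$, which proves (17). ∎

### 6.2 Affine representations

A projection represents each shifted sensitivity by a combination of tests whose coefficients are affine in the shift. The next result shows that the inverse-probability cost persists for every representation of this form, including projections in reweighted $L_2$ spaces.

**Proposition 6.2 (Cost of affine coefficients).** *Suppose $\varepsilon\le1/4$ and $2b+1<1/(8p\varepsilon^2)$. There is a finite-context family with $g=1$ that has the following property. For any tests $\psi_1,\ldots,\psi_b$ and affine functions $\beta_i(t)$, some $[0,1]$-valued $q$ with $\mathbb Eq=p$ and some $\|t\|\le1$ satisfy*

$$
\Bigl|B_t(q)-\sum_{i=1}^b\beta_i(t)\,\mathbb E[\psi_i(q-p)]\Bigr|>\varepsilon p.
$$

*Proof.* Take $N=\max\{2b+1,\lceil1/p\rceil\}$, so that $N<1/(8p\varepsilon^2)$. Use $N$ equiprobable contexts and $\varphi(j)=e_j-N^{-1}\mathbf 1$. For $\xi=q-p\mathbf 1$ with zero sum, $x(q)=\xi/N$. The largest error over $t$ is at least $\|\xi/N-R\xi\|$, where $R$ is a fixed matrix of rank at most $b$.

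Let $q$ be a random permutation of a vector in $[0,1]^N$ with sum $Np$ and at most one fractional entry. Since $Np\ge1$,

$$
\|\xi\|^2\ge Np(1-p)-\tfrac14\ge Np/4.
$$

Permutation symmetry gives $\mathbb E[\xi\xi^\top]=\|\xi\|^2\Pi_0/(N-1)$, where $\Pi_0$ projects onto the zero-sum vectors. The matrix $R$ vanishes on a zero-sum subspace of dimension at least $N-1-b$. Hence

$$
\mathbb E\|\xi/N-R\xi\|^2\ge\frac{\|\xi\|^2}{N^2}\cdot\frac{N-1-b}{N-1}\ge\frac p{8N}>\varepsilon^2p^2.\qquad∎
$$

The feasible-bias linear program of Preciado (2026, Theorem 10.9) chooses its multipliers separately for each shift. It is therefore not subject to this restriction, and it can use the logarithmic test budget in (16).

## 7 Discussion and Limitations

**Two measures of forecast spread.** For constant binary forecasts, the spectral and optimal leading constants are $\sqrt{p(1-p)}$ and $I(p)$. Their ratio is $\sqrt{\pi/2}$ at $p=1/2$, about $1.53$ at $p=0.15$, and about $25$ at $p=10^{-4}$. The required budgets differ asymptotically by the square of this ratio. The worst-case distinction is modest for moderate probabilities and large for rare events.

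**Worst-case and individual families.** Theorems 4.1 and 5.3 apply to every family, but they need not match on a given one. The extremal family uses a covariate independent of the forecast and sensitivity. A family with few features can be covered exactly by a much smaller budget.

**Finite budgets.** The lower bound in (5) is informative only when $m>216\ell$, and we do not claim that its error exponent is optimal. In particular, the 393 tests in Section 1.1 are sufficient but are not shown to be necessary. The exact asymptotic constant in $b_{\rm opt}(p,\varepsilon)$ for fixed $\varepsilon$ and $p\downarrow0$ remains open.

**Validation and control.** The selected moments must still be validated from outcomes. Equation (7) shows how their tolerances enter the bound, but fewer tests do not remove the need to observe enough rare events. The results concern expected evaluation of frozen plans and give no regret or closed-loop safety guarantee.

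## 8 Conclusion

Over ellipsoidal operating shifts, the worst-case bias left by the best $m$ calibration tests is asymptotic to the forecast's average Gaussian spread divided by $\sqrt m$. One quantile test and random product tests attain this constant, and the maximum principle shows that no other tests improve it. For rare events, the required budget grows logarithmically in the inverse event probability, while spectral and affine constructions require linear growth.

## Appendix A: Proof of the Lower Bound for General Context Laws

Choose finite partitions whose conditional expectations $(V_n,g_n,\varphi_n)$ converge to $(V,g,\varphi)$ in $L_2$. Apply the finite-context case of Theorem 5.3 to these fields and to the conditional expectations of the tests. It gives a $\mathcal P$-valued map $q_n$, constant on each cell, such that

$$
\mathbb E[\psi_i^\top(q_n-V_n)]=0,\qquad
\bigl\|\mathbb E[\varphi_ng_n^\top(q_n-V_n)]\bigr\|^2\ge2\int_0^{\mathcal J_n}\Lambda_m^{(n)}(y)\,dy. \tag{18}
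$$

Here $\mathcal J_n$ and $\Lambda_m^{(n)}$ refer to the finite instance. Concavity in $v$ and Lipschitz continuity in $c$ give

$$
\mathcal J_n=\mathbb EJ(V_n,g_n)\ge\mathbb EJ(V,g_n)\ge\mathcal J-o(1).
$$

If $0\le h\le J_{\max}(g_n)$, put $h'=\min\{h,J_{\max}(g)\}$. Then $|h-h'|\le|J_{\max}(g_n)-J_{\max}(g)|$, which is uniformly bounded and tends to zero in probability. Uniformly over $h$, it follows that

$$
\mathbb E|h-h'|\to0,\qquad\bigl\|\mathbb E[h\varphi_n\varphi_n^\top]-\mathbb E[h'\varphi\varphi^\top]\bigr\|\to0.
$$

Eigenvalues are Lipschitz in the matrix. Thus, for some $\epsilon_n\to0$,

$$
\Lambda_m^{(n)}(y)\ge\Lambda_m((y-\epsilon_n)_+)-\epsilon_n.
$$

Since $\Lambda_m$ is bounded, the lower limit of the right side of (18) is at least $2\int_0^{\mathcal J}\Lambda_m$.

Take a weak-* convergent subsequence of $q_n$. Its limit $q$ is $\mathcal P$-valued. The first relation in (18) gives $q\in\mathcal Q_\Psi$, and the vectors in the second relation converge to $x(q)$. This proves (11). ∎

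## References

Astashkin, S. V., and Malykhin, Yu. V. (2026). Rigidity of sets of independent functions in symmetric spaces. arXiv:2607.06530.

Bárány, I., Hubard, A., and Jerónimo, J. (2008). Slicing convex sets and measures by a hyperplane. *Discrete & Computational Geometry* 39.

Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability* 25.

Carl, B., and Pajor, A. (1988). Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae* 94.

Dasgupta, S., and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22.

De Meyer, B. (2010). Price dynamics on a stock market with asymmetric information. *Games and Economic Behavior* 69.

Eldan, R., and Naor, A. (2019). Krivine diffusions attain the Goemans–Williamson approximation ratio. arXiv preprint.

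Garnaev, A. Yu., and Gluskin, E. D. (1984). On widths of the Euclidean ball. *Doklady Akademii Nauk SSSR* 277.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS* 119.

Kiyani, S., Hassani, H., Pappas, G., and Roth, A. (2026). Robust decision making with partially calibrated forecasts. *ICLR*.

Koenker, R., and Bassett, G. (1978). Regression quantiles. *Econometrica* 46.

Laurent, B., and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28.

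Lovett, S., and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44.

Mertens, J.-F., and Zamir, S. (1977). The maximal variation of a bounded martingale. *Israel Journal of Mathematics* 27.

Pinkus, A. (1985). *n-Widths in Approximation Theory*. Springer.

Preciado, V. M. (2026). Decision-relevant forecast calibration for predictive control. arXiv:2611.21203.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Stone, A. H., and Tukey, J. W. (1942). Generalized "sandwich" theorems. *Duke Mathematical Journal* 9.

Ye, H., and Li, H. (2026). Multicalibration boosting: Theory, convergence, and transferability. arXiv:2605.24364.

Zhao, S., Kim, M. P., Sahoo, R., Ma, T., and Ermon, S. (2021). Calibrating predictions to decisions: A novel approach to multi-class calibration. *NeurIPS*.
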